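# A Determinant-Free Proof of the Forest Formula for the Label Propagation Operator on Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The label propagation operator of a signed graph maps boundary labels to the solution of the discrete Dirichlet problem. Y. Sun and Zhang recently expressed its entries as signed averages over Signed Multi-Rooted Spanning Trees, in which every negative cycle carries a factor of 2. Their proof rests on two Cauchy–Binet expansions and an analysis of the minors of the incidence matrix. We prove the same theorem, for all real edge weights and whenever the operator is defined, without determinants or any cited result. We freeze the outgoing arcs of all nodes but one, and the harmonic equation at that node becomes a double sum with an antisymmetric summand. The argument extends the arc swap used by Pitman and Tang for unsigned graphs.

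## 1 Introduction

Semi-supervised learning with hard labels [15] and opinion dynamics with stubborn leaders both ask for a function that is prescribed on a labeled set $V_L$ and harmonic on the unlabeled set $V_U$. On a signed graph with Laplacian $\boldsymbol L$, the answer is given by the label propagation operator $\boldsymbol Q=-\boldsymbol L_{U,U}^{-1}\boldsymbol L_{U,L}$.

The main theorem of Y. Sun and Zhang [12, Theorem 4.4] describes $\boldsymbol Q$ combinatorially. Draw a Signed Multi-Rooted Spanning Tree (SMRST) with probability proportional to its weight. Record the sign of its path from $i$ to $j$, or zero if there is no such path. Then $\boldsymbol Q_{ij}$ is the expected record. Their estimator and their algorithm MultiTreeQ are built on this identity.

The statement contains no determinant, but its proof in [12] consists of evaluating two. Cramer's rule writes $\boldsymbol Q_{ij}$ as a ratio, and both parts are expanded by Cauchy–Binet. One must then classify the nonsingular incidence submatrices, compute their determinants, track cofactor signs along a path, and pass from unoriented to oriented cycles.

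This paper removes all of these steps. Its contributions are as follows:

- We prove the theorem by checking directly that the weighted sum of records is harmonic (Section 4.2). The check uses two facts about redirecting one arc, followed by one line of algebra.
- For completeness, we give short proofs of the two determinant identities of [12] and of its sample bound, the latter with a better constant (Section 4.3 and Appendix A). The main proof uses none of these.

## 2 Related Work

We review three lines of work and indicate what we take from each.

**Matrix-tree theorems with signs.** Zaslavsky [13] proved a matrix-tree theorem for signed graphs. Chaiken [2] proved an all-minors version with gains in an abelian group, from which the formula for $\boldsymbol Q$ can be extracted by Cramer's rule. Forman [3] and Kenyon [9] treated graphs with a connection. Kassel and Lévy [8], following Zeilberger [14], gave a concise proof for principal minors, which accounts for the denominator of the formula only. From this literature we take the device of allowing all cycles and weighting each by one minus its sign.

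**Forest formulas for signed linear systems.** Jaquard, Amblard, Barthelmé and Tremblay [7] obtained the analogous formula for regularized connection Laplacians using determinantal point processes. H. Sun and Zhang [11] obtained it for $(\boldsymbol I+\boldsymbol L)^{-1}$ on signed digraphs from two determinant expansions. One can also view the Dirichlet problem as a least-squares problem and apply Jacobi's formula [6], which averages the solutions of square subsystems. That route still needs Cauchy–Binet and the evaluation of incidence minors.

**Exchange arguments.** The closest predecessor of our proof is that of Pitman and Tang [10, Section 2]. They verify the unsigned formula by swapping the arc that leaves one node. Both the plan of checking harmonicity and the swap come from their proof, in which the forests have no cycles. In the presence of cycles, Catanzaro, Chernyak and Klein [1] prove a related projection formula by exchanging unoriented edges. They use a homological description of the forests and a case analysis on the positions of the two edges. Our addition is the pair of identities (4) and (5) below, with which a single swap handles paths, positive cycles and negative cycles together.

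## 3 Preliminaries

This section fixes notation and recalls the equations that characterize $\boldsymbol Q$.

### 3.1 Graph and Matrix Definitions

Let $G$ be a finite signed graph with node set $V$ and real symmetric weight matrix $\boldsymbol W$. The neighbors of $u$ form the set $N(u)=\{v:\boldsymbol W_{uv}\ne0\}$. For $v\in N(u)$, let $s_{uv}\in\{\pm1\}$ be the sign of $\boldsymbol W_{uv}$. The sign of a walk, written $\operatorname{sgn}$, is the product of the signs of its steps. The empty walk has sign $1$.

The signed Laplacian is $\boldsymbol L=\boldsymbol D-\boldsymbol W$, where $\boldsymbol D$ is diagonal with $\boldsymbol D_{uu}=\sum_v|\boldsymbol W_{uv}|$. Equivalently,

$$(\boldsymbol L\boldsymbol x)_i=\sum_{m\in N(i)}|\boldsymbol W_{im}|\,(x_i-s_{im}x_m).\tag{1}$$

### 3.2 Label Propagation Operator

Partition $V$ into $V_U$ and $V_L$, and use the subscripts $U$ and $L$ for the corresponding blocks. The operator $\boldsymbol Q=-\boldsymbol L_{U,U}^{-1}\boldsymbol L_{U,L}$ is defined when $\boldsymbol L_{U,U}$ is invertible. Call $\boldsymbol x\in\mathbb R^V$ *harmonic* if $(\boldsymbol L\boldsymbol x)_i=0$ for all $i\in V_U$. This says that $\boldsymbol L_{U,U}\boldsymbol x_U+\boldsymbol L_{U,L}\boldsymbol x_L=\boldsymbol 0$, so every harmonic vector satisfies $\boldsymbol x_U=\boldsymbol Q\boldsymbol x_L$.

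## 4 The Multi-Tree Formula

We first define the forests, then prove the formula, and finally state two companion results.

### 4.1 Signed Multi-Rooted Spanning Tree

A *selection* $\phi$ chooses one arc $u\to\phi(u)\in N(u)$ for each $u\in V_U$. The walk that follows these arcs from any node either stops at a labeled node or enters a directed cycle and stays there.

An *SMRST* is a selection whose cycles are all negative. In particular, it has no cycle $u\to v\to u$, since such a cycle is positive. Each of its components is a tree directed toward one labeled root, or a negative cycle in $V_U$ with trees directed toward it. As in [12], the two orientations of a cycle are distinguished.

Let $\mathcal F$ be the set of SMRSTs, and let $c(\phi)$ be the number of cycles of $\phi$. Let $\mathcal F_{ij}\subseteq\mathcal F$ consist of those containing a directed path $\mathcal P_{i\to j}$ from $i\in V_U$ to $j\in V_L$.

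We give every selection the weight

$$w(\phi)=\prod_{e\in\phi}|\boldsymbol W_e|\prod_{\text{cycles }C\text{ of }\phi}\bigl(1-\operatorname{sgn}(C)\bigr),\tag{2}$$

and put $Z=\sum_\phi w(\phi)$. On $\mathcal F$ this is the weight $2^{c(\phi)}\prod_{e\in\phi}|\boldsymbol W_e|$ of [12], and outside $\mathcal F$ it is zero. We may therefore sum over all selections.

### 4.2 Main Theorem and Its Proof

**Theorem 4.1** ([12, Theorem 4.4]). *Suppose that $\boldsymbol L_{U,U}$ is invertible. Then $Z>0$, and for all $i\in V_U$ and $j\in V_L$,*

$$\boldsymbol Q_{ij}=\frac{\sum_{\phi\in\mathcal F_{ij}}\operatorname{sgn}(\mathcal P_{i\to j})\,2^{c(\phi)}\prod_{e\in\phi}|\boldsymbol W_e|}{\sum_{\phi\in\mathcal F}2^{c(\phi)}\prod_{e\in\phi}|\boldsymbol W_e|}.\tag{3}$$

*Proof.* Fix $j$. Define the *record* of a walk to be its sign if it ends at $j$, and $0$ otherwise. For $v\in V$, let $X_v(\phi)$ be the record of the walk that follows $\phi$ from $v$. Put

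$$\boldsymbol h=\sum_\phi w(\phi)\boldsymbol X(\phi).$$

Then $h_i$ is the numerator in (3), and $\boldsymbol h_L=Z\boldsymbol e_j$. It suffices to show that $\boldsymbol h$ is harmonic and that $Z>0$.

*Harmonicity.* Fix $i\in V_U$ and freeze the arcs of all other unlabeled nodes. For $k\in N(i)$, let $\phi_k$ be the selection obtained by adding $i\to k$. Let $a_k$ be the sign of the cycle of $\phi_k$ through $i$, or $0$ if there is none, and let $b_k=X_i(\phi_k)$. A node on a cycle never reaches $j$, so $a_kb_k=0$.

Cycles avoiding $i$ consist of frozen arcs. Hence, with $\gamma$ independent of $k$,

$$w(\phi_k)=\gamma\,|\boldsymbol W_{ik}|\,(1-a_k).\tag{4}$$

Moreover, for all $k,m\in N(i)$,

$$s_{im}X_m(\phi_k)=b_m+a_mb_k.\tag{5}$$

Indeed, the left side is the record of the walk that steps from $i$ to $m$ and then follows $\phi_k$. Until it returns to $i$, this walk follows $\phi_m$. If it never returns, then $a_m=0$ and its record is $b_m$. If it returns, then $b_m=0$, and it continues from $i$ along $\phi_k$ having collected the sign $a_m$, so its record is $a_mb_k$.

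By (1), (4) and (5), and then by $a_kb_k=0$,

$$\begin{aligned}
\sum_k w(\phi_k)\bigl(\boldsymbol L\boldsymbol X(\phi_k)\bigr)_i
&=\gamma\sum_{k,m}|\boldsymbol W_{ik}||\boldsymbol W_{im}|\,(1-a_k)(b_k-b_m-a_mb_k)\\
&=\gamma\sum_{k,m}|\boldsymbol W_{ik}||\boldsymbol W_{im}|\,\bigl[(1-a_m)b_k-(1-a_k)b_m\bigr].
\end{aligned}$$

Swapping $k$ and $m$ negates the last summand, so the sum is zero. Adding over all choices of the frozen arcs gives $(\boldsymbol L\boldsymbol h)_i=0$.

*Positivity of $Z$.* We exhibit one SMRST. Take a spanning tree of each component $K$ of $G$. If $K$ has a labeled node, root the tree there and point every unlabeled node to its parent.

If $K$ has no labeled node, choose signs $t_u\in\{\pm1\}$ on $K$ with $t_u=s_{uv}t_v$ along the tree, and set $\boldsymbol t=0$ elsewhere. Since $\boldsymbol L_{U,U}\boldsymbol t_U\ne\boldsymbol 0$, equation (1) shows that some edge $uv$ of $K$ has $t_u\neq s_{uv}t_v$. Root the tree at $u$, point the other nodes to their parents, and point $u$ to $v$. The only cycle in $K$ has sign $s_{uv}t_ut_v=-1$. $\square$

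**Example 4.2.** Let $1,2,3$ be an unlabeled triangle, and attach a labeled node $j=4$ to node $1$. Let $\boldsymbol W_{12}=-1$, and give the other edges weight $1$. Take $i=1$ and freeze $2\to3\to1$.

| Arc from node 1 | Outcome | $(a_k,b_k)$ | $w(\phi_k)$ | $(\boldsymbol L\boldsymbol X(\phi_k))_1$ |
|---|---|---|---|---|
| $1\to2$ | negative cycle | $(-1,0)$ | $2$ | $-1$ |
| $1\to3$ | positive cycle | $(1,0)$ | $0$ | $-1$ |
| $1\to4$ | tree | $(0,1)$ | $1$ | $2$ |

The tree gives the same value to both ends of the negative edge, which leaves a residual of $2$. The negative cycle leaves a residual of $-1$, so its weight of $2$ is exactly what cancellation requires.

**Remark 4.3.** The harmonicity argument does not use the symmetry of $\boldsymbol W$, so it applies unchanged to signed digraphs. For example, take a signed digraph with Laplacian $\boldsymbol L$ and give each node an arc of weight $+1$ to its own new labeled node. The unlabeled block becomes $\boldsymbol I+\boldsymbol L$, and selecting all the new arcs shows that $Z\ge1$. Harmonicity reads $(\boldsymbol I+\boldsymbol L)\boldsymbol H=Z\boldsymbol I$, where the columns of $\boldsymbol H$ are the vectors $\boldsymbol h_U$. This is the signed forest matrix theorem of [11, Theorem 4.3].

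### 4.3 Determinant Identities and the SNIS Guarantee

The two intermediate theorems of [12] are no longer needed for (3), but they are of independent interest. The proofs for this subsection are in Appendix A.

**Theorem 4.4** ([12, Theorems 4.2 and 4.3]). *For every signed graph, $\det\boldsymbol L_{U,U}=Z$. Moreover, with $V_U$ numbered $1,\dots,|V_U|$, for all $i\in V_U$ and $j\in V_L$,*

$$\sum_{k\in V_U}(-1)^{i+k}\det\bigl((\boldsymbol L_{U,U})_{-k,-i}\bigr)\boldsymbol W_{kj}=\sum_{\phi\in\mathcal F_{ij}}\operatorname{sgn}(\mathcal P_{i\to j})\,w(\phi),\tag{6}$$

*where the subscript $-k,-i$ deletes row $k$ and column $i$.*

Now suppose that $\boldsymbol Q$ is defined, and fix $i$ and $j$. Draw $\phi^{(1)},\dots,\phi^{(l)}$ independently from the distribution $\mathbb P_0(\phi)\propto\prod_{e\in\phi}|\boldsymbol W_e|$ on $\mathcal F$. The self-normalized importance sampling (SNIS) estimator of [12] is

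$$\widehat{\boldsymbol Q}_{ij}=\frac{\sum_{r=1}^l2^{c(\phi^{(r)})}X_i(\phi^{(r)})}{\sum_{r=1}^l2^{c(\phi^{(r)})}}.$$

**Theorem 4.5.** *Let $\alpha\ge\max_{\phi\in\mathcal F}2^{c(\phi)}$ and $\beta=\mathbb E_{\mathbb P_0}[2^{c(\phi)}]$. Let $\epsilon>0$ and $\delta\in(0,1)$. If $l\ge2(\alpha/\beta)^2\epsilon^{-2}\ln(2/\delta)$, then $|\widehat{\boldsymbol Q}_{ij}-\boldsymbol Q_{ij}|\le\epsilon$ with probability at least $1-\delta$.*

This implies [12, Theorem 4.5], whose threshold has an extra factor $(2+\epsilon)^2$ and has $\ln(4/\delta)$ in place of $\ln(2/\delta)$.

## 5 Conclusion

The forest formula for the label propagation operator has a local explanation. At each unlabeled node, the harmonic equation already holds after summing over that node's own arc, with all other arcs fixed. The factor $2=1-(-1)$ on a negative cycle is what makes this sum cancel.

Our results concern the formula and the estimator derived from it. We have not revisited the sampler, the variance reduction or the running-time analysis of [12].

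## A Proofs

### A.1 Proof of Theorem 4.4

The expansion by rows and the count of cycles below are standard [4, 8, 14]. For (6) we apply Cramer's rule to each term separately, as in Jacobi's formula [6], which avoids any analysis of cofactor signs.

*Proof.* For a $V_U\times V$ matrix $\boldsymbol M$, let $\Delta(\boldsymbol M)=\det\boldsymbol M_{U,U}$. Let $\Delta'(\boldsymbol M)$ be the same determinant with column $i$ replaced by $-\boldsymbol M_{U,j}$. Expansion along that column shows that the left side of (6) is $\Delta'(\boldsymbol L_{U,V})$.

For a selection $\phi$, let $\boldsymbol M^\phi$ be the matrix whose row $u$ is $(\boldsymbol e_u-s_{u\phi(u)}\boldsymbol e_{\phi(u)})^\top$. Both $\Delta$ and $\Delta'$ are linear in each row, so (1) gives

$$\Delta(\boldsymbol L_{U,V})=\sum_\phi\Delta(\boldsymbol M^\phi)\prod_{e\in\phi}|\boldsymbol W_e|,\qquad
\Delta'(\boldsymbol L_{U,V})=\sum_\phi\Delta'(\boldsymbol M^\phi)\prod_{e\in\phi}|\boldsymbol W_e|.$$

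Write $\boldsymbol M^\phi_{U,U}=\boldsymbol I-\boldsymbol S$, so that $\Delta(\boldsymbol M^\phi)=\sum_{T\subseteq V_U}\det(-\boldsymbol S_{T,T})$. Row $u$ of $\boldsymbol S$ vanishes outside column $\phi(u)$. A term is therefore zero unless $\phi$ permutes $T$, that is, unless $T$ is a union of cycles. A cycle $C$ of length $p$ contributes the factor $(-1)^{p-1}(-1)^p\operatorname{sgn}(C)=-\operatorname{sgn}(C)$. Hence $\Delta(\boldsymbol M^\phi)=\prod_C(1-\operatorname{sgn}(C))$, and $\det\boldsymbol L_{U,U}=Z$.

By definition, $X_u(\phi)=s_{u\phi(u)}X_{\phi(u)}(\phi)$ for $u\in V_U$. This says that $-\boldsymbol M^\phi_{U,j}=\boldsymbol M^\phi_{U,U}\boldsymbol X_U(\phi)$. Substituting this combination of columns into column $i$ gives $\Delta'(\boldsymbol M^\phi)=X_i(\phi)\Delta(\boldsymbol M^\phi)$, whether or not the matrix is singular. Thus $\Delta'(\boldsymbol L_{U,V})=\sum_\phi w(\phi)X_i(\phi)$, which is (6). $\square$

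### A.2 Proof of Theorem 4.5

We use Hoeffding's inequality [5, Theorem 2]. If $\bar Y$ is the average of $l$ independent random variables with values in an interval of length $R$, then $\mathbb P(\bar Y-\mathbb E\bar Y\ge\tau)\le\exp(-2l\tau^2/R^2)$ for all $\tau>0$.

*Proof.* Theorem 4.1 gives $\mathbb E_{\mathbb P_0}[2^{c(\phi)}X_i(\phi)]=\beta\boldsymbol Q_{ij}$ and $|\boldsymbol Q_{ij}|\le1$. Put $\theta=\boldsymbol Q_{ij}+\epsilon$, so that $\theta>-1$. If $\theta\ge1$, then $\widehat{\boldsymbol Q}_{ij}>\theta$ is impossible.

Otherwise, $Y(\phi)=2^{c(\phi)}(X_i(\phi)-\theta)$ has mean $-\beta\epsilon$ and lies in $[-\alpha(1+\theta),\alpha(1-\theta)]$, an interval of length $2\alpha$. We have $\widehat{\boldsymbol Q}_{ij}>\theta$ exactly when the sample average $\bar Y$ is positive. Hence

$$\mathbb P\bigl(\widehat{\boldsymbol Q}_{ij}>\boldsymbol Q_{ij}+\epsilon\bigr)\le\exp\Bigl(-\frac{l\beta^2\epsilon^2}{2\alpha^2}\Bigr)\le\frac\delta2.$$

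The same argument with $-X_i$ in place of $X_i$ bounds the lower tail, and adding the two bounds finishes the proof. $\square$
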